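\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\regular}{\mbox{\sc Regular}\xspace}
\newcommand{\CFG}{\mbox{\sc Grammar}\xspace}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplify}{\mathit{simplify}}
\newcommand{\unfold}{\mathit{unfold}}
\newcommand{\Sp}{\mathit{Sp}}
\newcommand{\hd}{\mathit{head}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\code}{\mathit{code}}
\newcommand{\tany}{\mathsf{any}}
\newcommand{\tfirst}{\mathsf{first}}
\newcommand{\tlast}{\mathsf{last}}

\begin{document}

\title{Minimizing Reformulated Grammar Constraints:\\
A Tight Separation for Fixed Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The automaton behind a \regular or \CFG constraint can be minimized before or after domains are reduced. Katsirelos, Narodytska and Walsh proved that minimizing first can cost a factor $\Omega(2^n/n)$ in size, using $n$ variables, $n$ values and a different language for each $n$. We show that, for each fixed maximum domain size $d\ge 2$, the worst factor over reductions that leave a solution is $\Theta(d^n/n^2)$. It is reached by one linear grammar, independent of $n$, when one value is pruned from one variable. This grammar has $d+1$ terminals, one of them a marker placed by a singleton domain. With exactly $d$ terminals and equal initial domains, we obtain $\Omega(d^n/n^{2+\varepsilon})$ with one grammar for each $\varepsilon>0$. It follows that binary context-free languages can have automaticity $\Omega(2^n/n^{1+\varepsilon})$, which improves the bound $\Omega(2^{(1-\varepsilon)n})$ of Glaister and Shallit. No binary language exceeds $O(2^n/n)$.
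\end{abstract}

\section{Introduction}

Formal languages let a modeller state a rule once and apply it to sequences of any length. The \regular constraint~\cite{pesant} takes the rule as an automaton, and the \CFG constraint~\cite{sellmann,qw} as a context-free grammar. Katsirelos, Narodytska and Walsh~\cite{knw} showed how to reformulate the second as the first. They also proved that the moment at which the automaton is minimized matters: minimizing before domains are reduced can leave $\Omega(2^n)$ states where $O(n)$ suffice. Their example has $n$ values, prunes every variable, and changes with $n$. It does not tell us how large the loss can be, or how much of it can be caused by a rule that is written only once.

This paper answers both questions. First, we prove that the worst loss for a fixed maximum domain size $d$ is a factor $\Theta(d^n/n^2)$, and that a single linear grammar with $d+1$ terminals incurs it after a single pruning (Theorem~\ref{thm:main}). The reformulation of this grammar is an NFA with only $O(n^2)$ states. Yet its minimal DFA is, within a constant factor, as large as that of any constraint with the same arity and domain size. Second, we show that the extra terminal can be removed at the price of a factor $n^{\varepsilon}$ (Theorem~\ref{thm:plain}). The best lower bound we know of for the automata of a fixed binary context-free language is $\Omega(2^{(1-\varepsilon)n})$~\cite{gs}, an exponential factor below the general upper bound. We reduce this factor to $n^{\varepsilon}$. Both results rest on a way of reconstructing a string from very short queries, which borrows ideas from DNA sequencing~\cite{fpu,pu}.

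\section{Background}

We consider variables $X_1,\ldots,X_n$ with finite domains $D(X_i)$. The solutions of $\CFG([X_1,\ldots,X_n],G)$ are the strings in $D(X_1)\times\cdots\times D(X_n)$ that the context-free grammar $G$ generates. A grammar is \emph{linear} if no right hand side contains more than one non-terminal. We write $x[i]$ for the $i$th symbol of a string $x$, and $x[i..j]$ for the substring that starts at $i$ and \emph{ends at} $j$. A string $x$ has \emph{period} $p$ if $x[i]=x[i+p]$ whenever both sides are defined.

Our deterministic automata (DFAs) have partial transition functions, and $|\calA|$ is the number of states of $\calA$. We use three operations from~\cite{knw}. The automaton $\min(\calA)$ is the smallest DFA equivalent to $\calA$. The automaton $\unfold_n(\calA)$ has layers $0,\ldots,n$, where layer $i$ holds a copy of each state visited after $i$ steps of some accepting run of length $n$. After a domain reduction, $\simplify$ deletes from a layered automaton the transitions on pruned values, and then everything that lies on no accepting path. We only consider constraints and reductions that leave at least one solution.

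Let $K$ be a non-empty set of strings of length $n$. The \emph{residual} of a string $x$ is $\{v\mid xv\in K\}$. By the Myhill--Nerode theorem, the minimal DFA for $K$ is layered, and layer $i$ has one state for each distinct non-empty residual of a string of length $i$. In particular, it has at least $n+1$ states.

Let $\calA$ be a layered DFA that accepts the solutions of a constraint, such as an unfolded DFA or the reformulation of a grammar. The \emph{gap} of a domain reduction is
\[
\frac{|\simplify(\min(\calA))|}{|\min(\simplify(\calA))|}.
\]
It depends only on the solutions and the reduction. Theorem~4 of~\cite{knw} shows that the gap is at least $1$, and can be $\Omega(2^n/n)$ with domains of size $n$. A fixed DFA with $q$ states unfolds into at most $q(n+1)$ states, so its gap never exceeds $q$. A fixed language with an unbounded gap must therefore be non-regular.

\section{Spectrum of a string}
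\label{sec:spectrum}

To obtain $\Omega(d^n/n)$ states, we will make the last $\log_d n+O(1)$ variables act as a query about the others. There are only $O(n)$ such queries, each with a yes or no answer, and the answers must identify a constant fraction of all prefixes. The queries must also be simple enough for a fixed grammar to check. This section designs them.

Let $a\ge 2$ and $k=131$. A \emph{column} is an element $c=(c_1,\ldots,c_k)$ of $\Gamma=\Z_a^k$. Let $F$ consist of the following maps from $\Gamma$ to $\Z_a$:
\[
c\mapsto c_g\quad(1\le g\le k),\qquad\qquad c\mapsto c_g+c_h\quad(1\le g<h\le k).
\]
Thus $|F|=8646$. We apply these maps to strings of columns symbol by symbol.

A \emph{probe} of width $m$ is a tuple $(\tau,f,\alpha,c)$ with a \emph{tag} $\tau\in\{\tany,\tfirst,\tlast\}$, a map $f\in F$, an \emph{address} $\alpha\in\Z_a^m$ and a column $c$. For $u\in\Gamma^M$ and $1\le m\le M$, the \emph{spectrum} $\Sp_m(u)$ is the set of all probes
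\[
\bigl(\tau,\ f,\ f(u[p-m+1..p]),\ u[p]\bigr),\qquad m\le p\le M,
\]
where the tag $\tfirst$ is allowed only for $p=m$, and the tag $\tlast$ only for $p=M$. A probe does not record $p$, and the spectrum does not record multiplicities.

\begin{example}
\label{ex:run}
To keep our running example small, we take $a=k=m=2$ in it. Let $u=(00,10,11,01)$ and $f(c)=c_1+c_2$, so that $f(u)=0101$. The probes in $\Sp_2(u)$ with tag $\tany$ and map $f$ are $(\tany,f,01,10)$, $(\tany,f,10,11)$ and $(\tany,f,01,01)$. The address $01$ occurs with two different columns.
\end{example}

When $M$ is proportional to $a^m$, collisions like this one are common. We show that the spectrum nevertheless identifies most strings. The argument has three steps. We first split $u$ into independent tracks (section~\ref{sec:tracks}). We then bound the number of ways in which a wrong continuation of $u$ can find support in one track (section~\ref{sec:hits}). Finally, we show that the supports found in three tracks are unlikely to agree on the remaining tracks (section~\ref{sec:trails}).

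For the rest of this section, $u$ is drawn uniformly from $\Gamma^M$, and
\[
m\ge 100,\qquad m\le M\le a^{m-1},\qquad t=\lfloor m/10\rfloor,\qquad \ell=m-t.
\]
Note that $10t\le m\le 11t$. We call a string of length $\ell$ \emph{periodic} if it has a period between $1$ and $t$.

\subsection{Splitting into tracks}
\label{sec:tracks}

A \emph{frame} is a sequence $f_1,\ldots,f_k$ of maps from $F$ such that $c\mapsto(f_1(c),\ldots,f_k(c))$ is a bijection of $\Gamma$. The \emph{tracks} of $u$ in this frame are the strings $x_h=f_h(u)$. In any fixed frame, the $k$ tracks are independent and uniform in $\Z_a^M$. Frames allow us to spread a difference in one coordinate over all tracks.

\begin{lemma}
\label{lem:frame}
For any columns $c\ne c'$, there is a frame with $f_h(c)\ne f_h(c')$ for all $h$.
\end{lemma}

\begin{proof}
Choose $g$ with $c_g\ne c'_g$. Let $f_h$ be coordinate $h$ if $c_h\ne c'_h$, and the sum of coordinates $g$ and $h$ otherwise. Each $f_h$ separates $c$ from $c'$. Since $f_g$ is coordinate $g$, every coordinate can be recovered from the values of $f_1,\ldots,f_k$.
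\qed
\end{proof}

\begin{lemma}
\label{lem:repeats}
In a fixed frame, the following both hold except with probability at most $(k^3+4k^2)a^{-t}$.
\begin{description}
\item[(P1)] There are no positions $i\ne i'$ such that, in each of three different tracks, the substrings of length $\ell$ ending at $i$ and at $i'$ are equal.
\item[(P2)] There is no position at which periodic substrings of length $\ell$ end in two different tracks.
\end{description}
\end{lemma}

\begin{proof}
In one track, the substrings ending at $i<i'$ are equal with probability $a^{-\ell}$. This holds even if they overlap, since each symbol of the later substring has to equal a symbol to its left. So (P1) fails with probability at most $k^3M^2a^{-3\ell}\le k^3a^{3t-m}\le k^3a^{-t}$.

At most $a+\cdots+a^t\le 2a^t$ strings of length $\ell$ are periodic. So (P2) fails with probability at most $k^2M(2a^{t-\ell})^2\le 4k^2a^{4t-m}\le 4k^2a^{-t}$.
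\qed
\end{proof}

\subsection{Counting hits}
\label{sec:hits}

Let $y\in\Z_a^{m+t-1}$. Its \emph{windows} are the strings $y^{(s)}=y[s+1..s+m]$ for $0\le s<t$. They all contain the \emph{core} $y[t..m-1]$, which has length $\ell$. We call $y$ a \emph{pattern} if its core is not periodic. There are at most $a^{12t}$ patterns. The windows of a pattern are pairwise distinct: if $y^{(s)}=y^{(s')}$ with $s<s'$, then $y[s+1..s'+m]$, and hence the core, has period $s'-s<t$.

A \emph{hit} of $y$ in a track $x$ is a pair $(s,p)$ with $x[p-m+1..p]=y^{(s)}$. A single window may have many hits. The next lemma shows that the average over the windows of a pattern is bounded.

\begin{lemma}
\label{lem:hits}
In a fixed frame, the following holds except with probability at most $13ka^{-t}$.
\begin{description}
\item[(P3)] Every pattern has at most $2^9t$ hits in every track.
\end{description}
\end{lemma}

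\begin{proof}
Fix a pattern $y$ and consider one track $x$. The \emph{offset} of a hit $(s,p)$ is $p-s$, which lies in $\{1,\ldots,M\}$. Let $Z_o$ be the number of hits with offset $o$. A hit of window $s$ with offset $o$ means that
\[
x[o-m+i]=y[i]\qquad\text{for } s+1\le i\le s+m.
\]
Thus $Z_o$ depends only on the symbols of $x$ at positions between $o-m+1$ and $o+t-1$.

Suppose that $Z_o\ge j\ge 1$. Let $s$ and $s'$ be the first and last windows with a hit at offset $o$. They overlap and $s'\ge s+j-1$, so the equation above holds for all $i$ from $s+1$ to $s+m+j-1$. Summing over the $t$ choices of $s$ gives
\[
\Pr[Z_o\ge j]\le t\,a^{1-m-j}.
\]

Cut $\{1,\ldots,M\}$ into consecutive blocks of $t$ offsets, the last possibly shorter. For a block $B$, let $Y_B=\sum_{o\in B}Z_o$. If $Z_o>0$, then an occurrence of the core ends at position $o-1$ of $x$. Two such occurrences at distance less than $t$ would make the core periodic. Hence at most one term of $Y_B$ is positive, and $\Pr[Y_B\ge j]\le |B|\,t\,a^{1-m-j}$. With $\lambda=\sqrt a$, we have $\sum_{j\ge1}\lambda^{-j}\le 1/(\sqrt2-1)<3$, and so
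\[
\E\bigl[\lambda^{Y_B}\bigr]\le 1+\sum_{j\ge 1}\lambda^j\Pr[Y_B\ge j]\le 1+3|B|\,t\,a^{1-m}.
\]

Number the blocks in order, and group them into $13$ classes by their number modulo $13$. Offsets in different blocks of one class differ by more than $12t\ge m+t$. The variables $Y_B$ of a class therefore depend on disjoint parts of $x$, and are independent. As $M\le a^{m-1}$, their sum $Y$ satisfies
\[
\E\bigl[\lambda^{Y}\bigr]\le\exp(3tMa^{1-m})\le e^{3t}\le a^{5t}.
\]
Markov's inequality gives $\Pr[Y\ge 36t]\le a^{5t-18t}=a^{-13t}$. If every class has $Y<36t$, then there are fewer than $13\cdot 36t<2^9t$ hits. A union bound over $13$ classes, $k$ tracks and at most $a^{12t}$ patterns completes the proof.
\qed
\end{proof}

\subsection{Excluding false trails}
\label{sec:trails}

A \emph{false trail} in a frame consists of three different tracks and, for each of these tracks $x_h$, a pattern $y_h$ and positions $p_{h,0},\ldots,p_{h,t-1}$. We require for every $0\le s<t$ that
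\begin{enumerate}
\item[(i)] $(s,p_{h,s})$ is a hit of $y_h$ in $x_h$, for each of the three tracks;
\item[(ii)] the three positions $p_{h,s}$ are not all equal;
\item[(iii)] the three columns $u[p_{h,s}]$ are equal.
\end{enumerate}

\begin{lemma}
\label{lem:trails}
In a fixed frame, the probability that (P3) holds and a false trail exists is at most $k^3a^{-t}$.
\end{lemma}

\begin{proof}
There are at most $k^3$ choices of three tracks. By symmetry, consider $x_1,x_2,x_3$, and condition on their contents. We may assume that these three tracks obey the bound in (P3).

Conditions (i) and (ii) depend only on these tracks. For a given pattern $y_h$, the number of sequences $p_{h,0},\ldots,p_{h,t-1}$ that satisfy (i) is a product of $t$ numbers whose sum is at most $2^9t$. By the inequality of arithmetic and geometric means, it is at most $2^{9t}\le a^{9t}$. So at most $(a^{12t}a^{9t})^3=a^{63t}$ choices of patterns and positions satisfy (i) and (ii).

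Fix one of them. Form a graph on positions by joining $p_{1,s}$ to $p_{2,s}$ and to $p_{3,s}$ for each $s$, omitting loops. The positions $p_{1,s}$ are pairwise distinct because the windows of $y_1$ are. By (ii), none of them is isolated. So the graph has $\nu\ge t$ non-isolated vertices, and these form at most $\nu/2$ components.

Condition (iii) forces each of the other $k-3=128$ tracks to be constant on every component. These tracks are still independent and uniform. Each meets the requirement with probability at most $a^{-\nu/2}\le a^{-t/2}$. Thus (iii) has probability at most $a^{-64t}$, and the sum over all $a^{63t}$ choices is at most $a^{-t}$.
\qed
\end{proof}

We can now prove the reconstruction result. Let $m_0=20000$.

\begin{theorem}
\label{thm:spectrum}
Let $a\ge2$, $m\ge m_0$ and $m\le M\le a^{m-1}$. For at least half of the strings $u\in\Gamma^M$, no other string in $\Gamma^M$ has the spectrum $\Sp_m(u)$.
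\end{theorem}

\begin{proof}
Call $u$ \emph{good} if, in every frame, (P1) and (P2) hold and there is no false trail. There are at most $|F|^k\le 2^{14k}$ frames, and $t\ge 2000$. By Lemmas~\ref{lem:repeats}--\ref{lem:trails}, $u$ fails to be good with probability at most
\[
2^{14k}\,(2k^3+4k^2+13k)\,2^{-t}<1/2.
\]

Suppose that $u$ is good and that $\Sp_m(u')=\Sp_m(u)$ for some $u'\ne u$ in $\Gamma^M$. The probes tagged $\tfirst$ and $\tlast$, taken with the coordinate maps, show that $u$ and $u'$ agree on their first $m$ and their last $m$ columns. So the first position $j$ at which they differ satisfies $m<j\le M-m$. Take a frame from Lemma~\ref{lem:frame} for the columns $u[j]$ and $u'[j]$. Let $x_h$ be the tracks of $u$ in this frame, and put
\[
y_h=f_h(u'[j-m+1..j+t-1]).
\]
As $u$ and $u'$ agree before position $j$, the core of $y_h$ is $x_h[j-\ell..j-1]$. By (P2), all but at most one of the $y_h$ are patterns. Select three indices $h$ for which they are.

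For each selected $h$ and each $0\le s<t$, the probe $(\tany,f_h,y_h^{(s)},u'[j+s])$ belongs to $\Sp_m(u')$, and therefore to $\Sp_m(u)$. So there is a position $p_{h,s}$ such that $(s,p_{h,s})$ is a hit of $y_h$ in $x_h$ and $u[p_{h,s}]=u'[j+s]$. This gives (i) and (iii).

To check (ii), suppose that for some $s$ the three positions all equal $p$. In each selected track, an occurrence of the core of $y_h$ then ends at $p-s-1$, as well as at $j-1$. By (P1), $p-s=j$. The hit now gives $x_h[j]=y_h[m]$, that is, $f_h(u[j])=f_h(u'[j])$. This contradicts the choice of frame. Hence (ii) holds and we have a false trail, which is impossible as $u$ is good.
\qed
\end{proof}

\section{Transformation into a grammar}
\label{sec:grammar}

We next give linear grammars that test whether a probe belongs to a spectrum. Let $d\ge 2$ and $\Sigma=\{0,\ldots,d-1\}$. There are two variants, which differ in how they find the boundary between the string and the probe. The \emph{marked} grammar $G_d$ has terminals $T=\Sigma\cup\{\#\}$, and for it we set $b=1$. The \emph{unmarked} grammar $G_{d,b}$ has terminals $T=\Sigma$ and an integer parameter $b\ge 1$. In both cases we use the previous section with $a=d^b$.

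\subsection{Encoding probes}

For $z\in\Z_a$, let $\bar z$ be its representation by $b$ digits in base $d$. By concatenation, a column $c$ becomes a string $\bar c$ of $kb$ digits, and a string of columns $u$ becomes $\bar u$. As $3|F|<2^{15}$, we can give each pair of a tag and a map its own string $\code(\tau,f)\in\{0,1\}^{15}$. Define
\[
\begin{array}{lll}
\text{in } G_d: & \quad\hd(\tau,f,c)=\#\ \code(\tau,f)\ \bar c, & \quad\enc(z)=\bar z;\\[2pt]
\text{in } G_{d,b}: & \quad\hd(\tau,f,c)=\code(\tau,f)\ \bar c\ 0, & \quad\enc(z)=\bar z\ 1.
\end{array}
\]
A head has length $kb+16$. We write $\beta$ for the length of $\enc(z)$, which is $1$ in $G_d$ and $b+1$ in $G_{d,b}$. A probe $\pi=(\tau,f,\alpha,c)$ of width $m$ is encoded with its address reversed:
\[
\hat\pi=\hd(\tau,f,c)\ \enc(\alpha[m])\cdots\enc(\alpha[1])\ 1.
\]

Both grammars have start symbol $S$ and the following productions, for all tags $\tau$, maps $f\in F$ and columns $c,c'$.
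\begin{align*}
S&\rightarrow Q \;\mid\; 0^r\,P_{\tau,f}\,1 && (0\le r<kb)\\
Q&\rightarrow \sigma\,Q \;\mid\; \sigma' && (\sigma,\sigma'\in T,\ \sigma'\ne 1)\\
P_{\tau,f}&\rightarrow \bar c\,P_{\tau,f} && (\tau\ne\tfirst)\\
P_{\tau,f}&\rightarrow W_{\tau,f}\\
W_{\tau,f}&\rightarrow \bar c\,W_{\tau,f}\,\enc(f(c)) \;\mid\; \bar c\,R_{\tau,f,c}\,\enc(f(c))\\
R_{\tau,f,c}&\rightarrow \overline{c'}\,R_{\tau,f,c} && (\tau\ne\tlast)\\
R_{\tau,f,c}&\rightarrow \hd(\tau,f,c)
\end{align*}
The grammars are linear and do not depend on $n$, $m$ or $M$. For fixed $b$, their size is polynomial in $d$.

\begin{example}
Take the probe $(\tany,f,10,11)$ of Example~\ref{ex:run}, with $d=2$. Omitting subscripts, the marked grammar derives
\begin{align*}
S&\Rightarrow^* 00\,W\,1\Rightarrow 00\,10\,W\,1\,1\Rightarrow 00\,10\,11\,R\,0\,1\,1\\
&\Rightarrow^* 00\,\underline{10\,11}\,01\ \#\ \code(\tany,f)\ 11\ \underline{0\,1}\ 1.
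\end{align*}
The underlined parts are the two probed columns and their reversed address.
\end{example}

\begin{lemma}
\label{lem:grammar}
Each grammar generates every non-empty string over $T$ that does not end in $1$. For $0\le r<kb$, $u\in\Gamma^M$ and a probe $\pi$ of width $1\le m\le M$, it generates $0^r\bar u\,\hat\pi$ iff $\pi\in\Sp_m(u)$.
\end{lemma}

\begin{proof}
The non-terminal $Q$ generates exactly the non-empty strings that do not end in $1$. In any other derivation, $P$ skips some columns, $W$ emits at least one column together with the reversed address, and $R$ skips the remaining columns and emits the head. The subscript of $R$ is the last column that $W$ emitted. The side conditions forbid skipping at the start for the tag $\tfirst$, and at the end for the tag $\tlast$. So these derivations produce exactly the strings $0^r\bar u\,\hat\pi$ with $r<kb$ in which $\pi$ lies in a spectrum of $u$ of some width.

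It remains to see that a string of the form $0^r\bar u\,\hat\pi$ with $r<kb$ determines $r$, $u$ and $\pi$. In the marked case, $\hat\pi$ starts at the only $\#$. In the unmarked case, remove the final $1$, and then remove $b+1$ symbols from the right for as long as the string ends in $1$. Each $\enc(z)$ ends in $1$ and the head ends in $0$, so this stops exactly at the head, whose length is fixed. In both cases we recover $\pi$ and $0^r\bar u$. The length of $0^r\bar u$ modulo $kb$ gives $r$, and hence $u$.
\qed
\end{proof}

\subsection{Choosing the domains}
\label{sec:domains}

Given $n$, let
\[
m=m_0+\lceil\log_a n\rceil,\qquad w=kb+17+\beta m,\qquad N=n-w.
\]
Here $w$ is the length of an encoded probe of width $m$. Write $N=r+kbM$ with $0\le r<kb$. Then $M\le n\le a^{m-1}$. Since $m\le m_0+1+\log_2 n$, there is a threshold $n_0(b)$, independent of $d$, such that $M\ge m$ for all $n\ge n_0(b)$. We assume $n\ge n_0(b)$ from now on. As $d^{\beta\log_a n}=n^{\beta/b}$, we have
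\begin{equation}
\label{eq:w}
d^{\,w+kb}\le d^{\,\gamma(b)}\,n^{\beta/b},\qquad\text{where }\gamma(b)=2kb+17+(b+1)(m_0+1).
\end{equation}

For $G_{d,b}$, every variable has domain $\Sigma$. For $G_d$, the variable $X_{N+1}$ has domain $\{\#\}$ and every other variable has domain $\Sigma$.

\begin{lemma}
\label{lem:layer}
With these domains, the minimal DFA for either \CFG constraint has at least $d^{\,N-kb}\ge d^{\,n-\gamma(b)}/n^{\beta/b}$ states in layer $N$.
\end{lemma}

\begin{proof}
For $u\in\Gamma^M$ and a probe $\pi$ of width $m$, the string $0^r\bar u\,\hat\pi$ has length $n$ and respects the domains. By Lemma~\ref{lem:grammar}, the residual of $0^r\bar u$ contains $\hat\pi$ iff $\pi\in\Sp_m(u)$. Strings with different spectra therefore have different non-empty residuals. By Theorem~\ref{thm:spectrum}, the number of spectra is at least $\frac12|\Gamma|^M=\frac12d^{\,N-r}\ge d^{\,N-kb}$. The second inequality in the statement is~(\ref{eq:w}).
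\qed
\end{proof}

\subsection{Size of the NFA}

The reformulation in~\cite{knw} starts from a grammar in Chomsky normal form and indexes each symbol by the positions it covers. It builds an NFA with one state for each stack that occurs in a leftmost derivation of a solution, and the size of this NFA can be computed in advance. For the marked grammar, this computation gives no warning of the blow-up in Lemma~\ref{lem:layer}.

\begin{theorem}
\label{thm:nfa}
Fix $d\ge2$. There is a Chomsky normal form of $G_d$ for which, with the domains above, the reformulation gives an NFA with $O(n^2)$ states. Every NFA for this constraint has $\Omega(n^2)$ states.
\end{theorem}

\begin{proof}
Split the productions so that they emit one terminal at a time, emitting heads from left to right. Remove unit productions, and introduce a non-terminal $U_\sigma\rightarrow\sigma$ for each terminal. The other productions now have the forms $A\rightarrow U_\sigma B$, $A\rightarrow BU_\sigma$ and $A\rightarrow\sigma$. The second form only emits symbols to the right of $\#$. In a solution, these are symbols of $\Sigma$ among the last $w$ positions. A stack thus consists of at most two symbols on top of at most $w$ symbols $U_\sigma$ with $\sigma\in\Sigma$. Its position indices are determined by its contents and the number of symbols already read. So there are $O(nd^w)$ stacks, which is $O(n^2)$ by~(\ref{eq:w}) with $\beta=b=1$.

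For the lower bound, each state of the minimal DFA has at most $d$ successors. By Lemma~\ref{lem:layer}, it has at least $d^{\,i-k}$ states in each layer $i\le N$. An NFA for the constraint is layered once its useless states are deleted. By the subset construction, its layer $i\le N$ has at least $\log_2 d^{\,i-k}$ states. Summing over $k\le i\le N=n-O(\log n)$ gives $\Omega(n^2)$.
\qed
\end{proof}

\section{Automaton minimization}
\label{sec:min}

We now compare the two orders of minimization and simplification. The upper bound below is the usual count of residuals (see~\cite{cp,ch}). The main point is that one grammar matches it at all large lengths.

\begin{theorem}
\label{thm:main}
There are absolute constants $\gamma$ and $n_0$ such that the following hold for all $d\ge2$ and $n\ge n_0$.
\begin{enumerate}
\item For any constraint on $n$ variables with domains of size at most $d$, the minimal DFA has at most $9d^n/n$ states. The gap of any reduction that leaves a solution is at most $9d^n/(n(n+1))$.
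\item Let $\calA$ be a layered DFA for $\CFG([X_1,\ldots,X_n],G_d)$ with the domains of section~\ref{sec:domains}, one of which is $\{\#\}$ while the others have size $d$. If the value $1$ is pruned from $X_n$, then
\[
|\simplify(\min(\calA))|\ge\frac{d^{\,n-\gamma}}{n}
\qquad\text{and}\qquad
|\min(\simplify(\calA))|=n+1.
\]
\end{enumerate}
Hence, for fixed $d$, the largest gap is $\Theta(d^n/n^2)$, and the linear grammar $G_d$ attains it within a constant factor.
\end{theorem}

\begin{proof}
For the first part, layer $i$ of a minimal DFA has at most $d^i$ states, since there are at most $d^i$ prefixes. It also has at most $2^{d^{n-i}}$ states, since a residual is a set of suffixes. Let $j=\lfloor\log_d(n/2)\rfloor$. Layers $0$ to $n-j-1$ together have at most $2d^{\,n-j-1}\le 4d^n/n$ states. Each of the remaining $j+1\le n$ layers has at most $2^{n/2}$ states. As $n^2\le5\cdot2^{n/2}$, these layers contribute at most $5d^n/n$. The bound on the gap follows because simplification adds no states and $|\min(\simplify(\calA))|\ge n+1$.

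For the second part, take $\gamma=\gamma(1)$ and $n_0=n_0(1)$. Lemma~\ref{lem:layer} with $\beta=b=1$ gives $|\min(\calA)|\ge d^{\,n-\gamma}/n$. By Lemma~\ref{lem:grammar}, every assignment with $X_n\ne1$ is a solution. The pruning only deletes transitions into the last layer. So each state in an earlier layer stays reachable, and still reaches the final state along a path ending in $0$. Simplification therefore deletes no state of $\min(\calA)$.

If we simplify first, the automaton accepts exactly the product of the reduced domains. All prefixes of the same length then have the same residual, and minimization leaves $n+1$ states.
\qed
\end{proof}

The constraint in this proof is entailed after the pruning, but that is not essential. As in~\cite{knw}, we may append two variables over $\Sigma$ that must differ. The grammar stays linear, the larger automaton keeps its layer $N$, and the smaller one gains $d+1$ states.

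The singleton domain tells the grammar where the probe begins. Without it, the probe has to delimit itself, which costs one flag for every $b$ digits of the address.

\begin{theorem}
\label{thm:plain}
Let $b\ge1$, $d\ge2$ and $n\ge n_0(b)$. Let $\calA$ be a layered DFA for $\CFG([X_1,\ldots,X_n],G_{d,b})$, where every domain is the whole alphabet of $d$ terminals. If the value $1$ is pruned from $X_n$, then
\[
|\simplify(\min(\calA))|\ge\frac{d^{\,n-\gamma(b)}}{n^{1+1/b}}
\qquad\text{and}\qquad
|\min(\simplify(\calA))|=n+1.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:layer} with $\beta=b+1$ gives the lower bound for $|\min(\calA)|$. Every assignment with $X_n\ne1$ is again a solution. As in the last proof, simplification deletes no state of $\min(\calA)$, and the reduced constraint has a minimal DFA with $n+1$ states.
\qed
\end{proof}

Since $\gamma(b)$ and $n_0(b)$ do not depend on $d$, we may take $b=1$ and $d=n$, the alphabet size used in~\cite{knw}. The gap is then $n^{\,n-O(1)}$ in place of $\Omega(2^n/n)$, from a grammar of size polynomial in $n$.

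The unmarked grammars also give a result about formal languages alone. The \emph{automaticity} of a language $L$ is the least number of states, as a function of $n$, of a DFA that agrees with $L$ on all strings of length at most $n$. It is $O(d^n/n)$ for every language over a fixed alphabet of $d\ge2$ symbols~\cite{sb}.

\begin{corollary}
\label{cor:aut}
For every $d\ge2$ and $\varepsilon>0$, there is a linear context-free language over $d$ symbols with automaticity $\Omega(d^n/n^{1+\varepsilon})$.
\end{corollary}

\begin{proof}
Take the language of $G_{d,b}$ with $b\ge1/\varepsilon$. For all large $n$, Lemma~\ref{lem:layer} gives $\Omega(d^n/n^{1+1/b})$ strings of length $N$ that are pairwise distinguished by suffixes of length $n-N$. A DFA that is correct on strings of length $n$ sends them to different states.
\qed
\end{proof}

Theorem~3 of~\cite{knw} gives a second separation, of $\Omega(2^n)$ with $n$ symbols, between minimizing before and after unfolding. If the automaton may depend on $n$, as it does there, an elementary argument finds the exact worst case.

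\begin{theorem}
Let $d\ge2$ and $n\ge1$. Over all DFAs $\calA$ on $d$ symbols that accept some string of length $n$, the maximum of $|\unfold_n(\min(\calA))|/|\min(\unfold_n(\calA))|$ is $(1+d+\cdots+d^n)/(n+1)$.
\end{theorem}

\begin{proof}
Layer $i$ of an unfolded DFA has at most $d^i$ states, and the denominator is at least $n+1$. For equality, let $\calA$ accept all strings of length $n$ and all palindromes of length $2n$. The denominator is then $n+1$. If $x\ne x'$ both have length $i\le n$, then $x\,0^{2n-2i}x^R$ is accepted and $x'\,0^{2n-2i}x^R$ is not, where $x^R$ is the reverse of $x$. So the $d^i$ strings of length $i$ reach different states of $\min(\calA)$. Each extends to an accepted string of length $n$, and thus layer $i$ of the unfolding has $d^i$ states.
\qed
\end{proof}

\section{Other related work}

Lagerkvist~\cite{lagerkvist} compared decision diagrams with DFAs that are minimized and then unfolded. Tiedemann, Andersen and Pagh~\cite{tap} observed that pruning can make a reduced decision diagram much larger than necessary, and gave algorithms that keep it reduced during search. The form of separation studied here is due to Katsirelos, Narodytska and Walsh~\cite{knw}. We also reuse their idea of a pruning that makes the difficult part of a constraint vacuous.

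The largest minimal DFA for a set of strings of equal length was determined by Champarnaud and Pin~\cite{cp} for two symbols, and by C\^ampeanu and Ho~\cite{ch} in general. If an arbitrary set of strings may be chosen for each $n$, a gap of order $d^n/n^2$ follows easily from their results. Those results do not supply a fixed grammar. Karhum\"aki and Okhotin~\cite{ko} showed that, over a fixed alphabet, determinizing an NFA with $s$ states for strings of equal length gives $2^{\Theta(\sqrt s)}$ states in the worst case. The lower bound in Theorem~\ref{thm:nfa} is an instance of this relationship.

For a fixed grammar, the closest result is that of Glaister and Shallit~\cite{gs}. For each $\varepsilon>0$, they constructed a binary context-free language with automaticity $\Omega(2^{(1-\varepsilon)n})$. Corollary~\ref{cor:aut} moves $\varepsilon$ from the exponential rate to the polynomial factor. Using a reversed suffix as a query into the prefix is a standard device in lower bounds of this kind. The difficulty here is that we can spend only $O(\log n)$ symbols in total on the query and on any structure in the prefix.

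The terms probe and spectrum come from sequencing by hybridization. Ordinary substrings of length $m$ identify a random string only up to length about $a^{m/2}$~\cite{dfs,amrw}, so using them as queries would cost us a further factor of $n$. Frieze, Preparata and Upfal~\cite{fpu} reached length $\Theta(a^m)$ with gapped probes, and Preparata and Upfal~\cite{pu} improved the reconstruction. We take two ideas from them: each extension is tested by several probes, and a wrong extension is exposed by following it further. Their gaps grow with the length of the probe. Our probes are read from consecutive columns through finitely many maps, which is what allows a fixed grammar to check them, and they need the separate analysis of section~\ref{sec:spectrum}.

\section{Conclusions}

For a fixed maximum domain size $d$, minimizing before domains are reduced costs a factor $\Theta(d^n/n^2)$ in the worst case. One linear grammar with a marker reaches this bound after one pruning, even though its NFA has quadratic size. Without a marker, fixed linear grammars come within a factor $n^\varepsilon$ of both the largest gap and the largest automaticity.

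We have not settled whether this last factor can be removed, that is, whether some context-free language over exactly $d$ symbols has automaticity $\Omega(d^n/n)$. Our grammars are ambiguous, and the worst case for unambiguous grammars is a further question. Finally, the constants in our construction are very large. The results describe the asymptotic worst case and do not predict the behaviour of the small grammars used in rostering.

\begin{thebibliography}{99}

\bibitem{amrw}
Arratia, R., Martin, D., Reinert, G., Waterman, M.S.:
Poisson process approximation for sequence repeats, and sequencing by hybridization.
Journal of Computational Biology \textbf{3} (1996)

\bibitem{ch}
C\^ampeanu, C., Ho, W.H.:
The maximum state complexity for finite languages.
Journal of Automata, Languages and Combinatorics \textbf{9} (2004)

\bibitem{cp}
Champarnaud, J.-M., Pin, J.-E.:
A maxmin problem on finite automata.
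Discrete Applied Mathematics \textbf{23} (1989)

\bibitem{dfs}
Dyer, M., Frieze, A., Suen, S.:
The probability of unique solutions of sequencing by hybridization.
Journal of Computational Biology \textbf{1} (1994)

\bibitem{fpu}
Frieze, A.M., Preparata, F.P., Upfal, E.:
Optimal reconstruction of a sequence from its probes.
Journal of Computational Biology \textbf{6} (1999)

\bibitem{gs}
Glaister, I., Shallit, J.:
Automaticity III: Polynomial automaticity and context-free languages.
Computational Complexity \textbf{7} (1998)

\bibitem{ko}
Karhum\"aki, J., Okhotin, A.:
On the determinization blowup for finite automata recognizing equal-length languages.
In: Computing with New Resources. LNCS 8808 (2014)

\bibitem{knw}
Katsirelos, G., Narodytska, N., Walsh, T.:
Reformulating global grammar constraints.
In: CPAIOR (2009). arXiv:0903.0475

\bibitem{lagerkvist}
Lagerkvist, M.Z.:
Techniques for Efficient Constraint Propagation.
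Licentiate thesis, KTH (2008)

\bibitem{pesant}
Pesant, G.:
A regular language membership constraint for finite sequences of variables.
In: CP (2004)

\bibitem{pu}
Preparata, F.P., Upfal, E.:
Sequencing-by-hybridization at the information-theory bound: An optimal algorithm.
Journal of Computational Biology \textbf{7} (2000)

\bibitem{qw}
Quimper, C.-G., Walsh, T.:
Global grammar constraints.
In: CP (2006)

\bibitem{sellmann}
Sellmann, M.:
The theory of grammar constraints.
In: CP (2006)

\bibitem{sb}
Shallit, J., Breitbart, Y.:
Automaticity I: Properties of a measure of descriptional complexity.
Journal of Computer and System Sciences \textbf{53} (1996)

\bibitem{tap}
Tiedemann, P., Andersen, H.R., Pagh, R.:
A generic global constraint based on MDDs.
arXiv:cs/0611141 (2006)

\end{thebibliography}

\end{document}
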